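# On the price of depth for stable learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When gradients reach synapses only at sparse random times, learning can be unstable below a critical arrival rate. Vastola (2026) found that this rate barely depends on depth in a scalar linear network. We show that this conclusion does not extend to ReLU networks, and we find the exact exponent of its failure.

We study fully connected networks of width $n$ and depth $L$ that exactly fit a triangle wave with about $n^{\alpha L}$ linear pieces, where $0<\alpha<1$. The input is a uniform scalar, the loss is squared error without weight decay, and stability refers to the second moments of the linearized dynamics. As $n,L\to\infty$, the lowest critical rate over all weights, of any magnitude, is $n^{(2\alpha-1+o(1))L}$ if $\alpha>1/2$, and is at most $2$ if $\alpha<1/2$. Stability at a bounded rate therefore costs half of the depth. If only the first layer has biases, the lowest critical rate is $n^{(\alpha^2+o(1))L}$. At a fixed width of at least $3$ and a fixed rate above $2$, the finest triangle wave that such a network can hold stably has $e^{\Theta(\sqrt L)}$ pieces. The same exponents describe the least sharpness of an exact fit.

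## 1 Introduction

A synapse may receive information about its gradient only occasionally. To follow gradient descent on average, it can compensate for rare messages by taking large steps, but large steps can overshoot. Vastola (2026) modeled this situation with Poisson gradient arrivals. In that model, mean learning dynamics converge while the variance diverges whenever the arrival rate is below a critical value $\rho_c$.

How restrictive this is depends on how $\rho_c$ scales with architecture. For a chain of $L$ scalar linear layers with input variance $v$, target gain $W_*$ and no weight decay, Vastola obtained $\rho_c=\frac v2W_*^{2-2/L}$ at the symmetric solution. This stays bounded as $L$ grows. But a linear chain computes the same functions at every depth, whereas a ReLU network can use its depth to produce exponentially many oscillations (Montúfar et al., 2014; Telgarsky, 2016). Can a network that uses its depth in this way still be stable?

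One unstable solution would not settle the question. Many different weights compute the same function, and their curvatures can be very different (Dinh et al., 2017). A limit on stable learning must hold for all of them.

We prove such a limit for triangle waves, using Vastola's linearized stability test without weight decay, and we construct networks that attain its exponent. For large width and depth, about $\log_n k$ layers suffice to represent a wave with $k$ pieces. Holding it stably at a bounded arrival rate takes twice as many. If biases are confined to the first layer, then at fixed width the required depth grows like $(\log k)^2$.

We first relate stability to the Hessian trace, without the diagonal or circulant assumptions of the original analysis. We then give the main theorem and its lower bounds, followed by the two constructions that match them. Full proofs are in the appendices.

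## 2 The Hessian trace sets the feedback budget

**Poisson gradient arrivals.** We use Vastola's model without weight decay, measure time in units of the inverse learning rate, and allow each synapse its own rate. Synapse $i\in\{1,\dots,N\}$ receives arrivals from an independent Poisson process of rate $\rho_i>0$. At each arrival, its weight changes by
$$\frac1{\rho_i}\left[-\frac{\partial J}{\partial w_i}+\xi\right],$$
where $J$ is the objective and $\xi\sim\mathcal N(0,\sigma_{\rm obs}^2)$ is fresh noise. We allow $\sigma_{\rm obs}=0$.

As in Vastola's treatment of nonlinear and deep networks, we linearize around a minimum. That is, we replace $\nabla J$ by $\mathbf H\boldsymbol\Delta$, where $\mathbf H\succeq0$ is the Hessian and $\boldsymbol\Delta$ is the displacement from the minimum.

Learning is *stable* if $\sup_t\mathbb E[\boldsymbol\Delta^T\mathbf H\boldsymbol\Delta]<\infty$ from every initial displacement. For positive definite $\mathbf H$, this is equivalent to bounded weight variance. For singular $\mathbf H$, it ignores drift that does not affect the loss. We write $\rho_c$ for the infimum of the stable common rates $\rho_1=\dots=\rho_N$.

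**Proposition 1.** *Let $\mathbf H\succeq0$. Learning is stable if $\rho_i>H_{ii}/2$ for every $i$, and unstable if $\sum_i\rho_i<\frac12\operatorname{tr}\mathbf H$. Hence the infimum of the total stable rate is exactly $\frac12\operatorname{tr}\mathbf H$, and*
$$\boxed{\ \frac{\operatorname{tr}\mathbf H}{2N}\ \le\ \rho_c\ \le\ \frac12\max_iH_{ii}\ }\ .\tag{1}$$
*The instability statement also holds if arrivals pass through Vastola's leaky gradient accumulator, with any time constant.*

The proof is in Appendix A. All of our lower bounds go through the trace. They therefore also bound the average rate when feedback is allocated unequally, and they survive this form of gradient averaging.

## 3 Instability in a deep ReLU network

Let $x$ be uniform on $[0,1]$. Consider a fully connected network with $L\ge2$ weight layers and at most $n$ neurons in each hidden layer:
$$h_0=x,\qquad \mathbf z_j=\mathbf W_j\mathbf h_{j-1}+\mathbf b_j,\qquad \mathbf h_j=(\mathbf z_j)_+\ \ (j<L),\qquad f=z_L .$$
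Here $(t)_+=\max(t,0)$. A *standard* network has biases in every layer. A *homogeneous* network has them only in the first. All parameters are trained, and their number satisfies $N\le Ln(n+1)$.

For a teacher $f_*$, the objective is $J=\frac12\mathbb E_x(f-f_*)^2$. Define
$$\mathbf H:=\mathbb E_x[\nabla_{\mathbf w}f\,\nabla_{\mathbf w}f^T].$$
Call the weights *regular* if no hidden preactivation vanishes on an interval of inputs. At regular weights with $f=f_*$, the matrix $\mathbf H$ is the Hessian of $J$ (Appendix A). Our constructions are regular. Our trace bounds also hold at nonregular weights, with the ReLU derivative at zero taken to be zero.

Let $T(t):=\operatorname{dist}(t,2\mathbb Z)$. For an integer $k\ge2$, the teacher $T(kx)$ consists of $k$ linear ramps between $0$ and $1$. Its output is uniform on $[0,1]$ for every $k$, so the scale of the task is fixed. We study the best possible critical rate,
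$$\rho_*(k,n,L):=\inf\{\rho_c:\ f(x)=T(kx)\text{ on }[0,1]\},$$
with no restriction on the size of the weights.

**Theorem 2.** *Let $n,L\to\infty$, at any relative speed, with $\log k/(L\log n)\to\alpha\in(0,1)$. Then*
$$\boxed{\ \frac{\log\rho_*}{L\log n}\ \longrightarrow\ \begin{cases}(2\alpha-1)_+&\text{for standard networks,}\\[2pt] \alpha^2&\text{for homogeneous networks.}\end{cases}\ }\tag{2}$$
*For standard networks with $\alpha<1/2$, eventually $\rho_*\le2$. The limits in Eq. 2 are unchanged if $\rho_c$ is replaced by $\operatorname{tr}\mathbf H$ or by the sharpness $\lambda_{\max}(\mathbf H)$.*

**Intuition.** After $j$ layers, a network has at most about $n^j$ linear pieces. A nonnegative activity that is linear on a long interval cannot change quickly in relative terms. So the activities in layer $j$ typically change at a relative rate of at most about $n^j$ per unit of input.

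The output changes at rate $k$. The later layers must therefore amplify relative changes in layer $j$ by about $k/n^j$. Rescaling can move sensitivity between layers, but it preserves the product of these factors. Their geometric mean is about $k/n^{L/2}$, and its square is $n^{(2\alpha-1)L}$. In a homogeneous network the factors also cannot fall much below one, which raises the exponent to $\alpha^2$.

### 3.1 Lower bounds at finite width and depth

**Theorem 3.** *(a) For any standard or homogeneous network, let $\kappa:=\exp\mathbb E_x\log|f'(x)|$. Then*
$$\boxed{\ \rho_c\ \ge\ \frac{\operatorname{tr}\mathbf H}{2N}\ \ge\ \frac{(\kappa/2e)^{2-2/L}}{2n\,(n+1)^L}\ }\ .\tag{3}$$
*(b) If a homogeneous network computes $T(kx)$, then with $\lambda:=\log k/\log(n+1)$,*
$$\boxed{\ \rho_c\ \ge\ \frac{\operatorname{tr}\mathbf H}{2N}\ \ge\ \frac{(n+1)^{\lambda(\lambda-1)/L}}{8e^2\,n(n+1)}\ }\ .\tag{4}$$

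The proof is in Appendix B. Eq. 3 has the same power $2-2/L$ as the formula for a linear chain. The gain is replaced by the typical slope, which can be large even when the output is bounded.

For example, fix any width $n\ge2$. A standard network can compute $T(kx)$ with $k=n^{L-1}$ (Sec. 4). Since $\kappa=k$, every way of doing so has
$$\rho_c\ge\frac1{8e^2n^5}\left(\frac{n^2}{n+1}\right)^L .$$
With only two neurons per layer, the critical rate already grows at least like $(4/3)^L$.

### 3.2 Lower bounds for nearby teachers

Eq. 3 says nothing about a function that is constant on an interval. One might hope to exploit this by replacing the ramps with steep steps, so that large sensitivities occur only on a small set of inputs. For standard networks, this does not change the exponent.

**Theorem 4.** *Let $L\ge4$ and $k\ge64(n+1)^{\lceil L/2\rceil+1}$. Suppose a network exactly fits a teacher $f_*$ with $\mathbb E_x(f_*(x)-T(kx))^2\le1/64$. Then*
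$$\boxed{\ \rho_c\ \ge\ \frac{\operatorname{tr}\mathbf H}{2N}\ \ge\ \frac{\big(k/(512L)\big)^{2-2/L}}{2n\,(n+1)^L}\ }\ .\tag{5}$$

When $\alpha>1/2$, the lower bound with exponent $2\alpha-1$ thus holds for every representable teacher in a fixed mean-square neighborhood of the wave.

## 4 Rescaling layers can improve stability

For an integer $q\ge2$ and $u\in[0,1]$,
$$T(qu)=q\Big[(u)_++2\sum_{i=1}^{q-1}(-1)^i\,(u-i/q)_+\Big].\tag{6}$$
We call this layer of $q$ neurons a *fold*. Its linear readout is absorbed into the next layer. Because $T$ is even and has period two, $T(qT(t))=T(qt)$. With $\ell:=\lceil\log_qk\rceil$, a chain of $\ell$ folds applied to $kx/q^\ell$ therefore computes $T(kx)$.

Any spare layers can consist of *relays*, which are single neurons that copy a nonnegative value. Although relays compute nothing new, rescaling lets them take on a share of the sensitivity.

**Proposition 5.** *Let $n\ge3$, $q=n-1$ and $\ell=\lceil\log_qk\rceil\le L-1$. There is a regular homogeneous network computing $T(kx)$ with*
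$$\boxed{\ \rho_c\ \le\ \tfrac12\max_iH_{ii}\ \le\ 2\,q^{\ell(\ell+1)/L}\ }\ .\tag{7}$$

Now fix $n\ge3$ and a rate $\rho>2$. By Eq. 4, stability requires $(\log k)^2=O(L)$. By Eq. 7 and Proposition 1, it is achievable whenever $(\log k)^2$ is at most a sufficiently small constant times $L$. The largest $k$ that a homogeneous network can hold stably is therefore
$$\boxed{\ k_{\max}=e^{\Theta(\sqrt L)}\ }\ ,$$
although the same architecture can represent $k=(n-1)^{L-1}$.

## 5 Redundant codes can improve stability further

Rescaling gives the exponent $\alpha^2$, which exceeds $(2\alpha-1)_+$ throughout $0<\alpha<1$. To close the gap, the late layers must be exponentially insensitive while still carrying the whole answer. Biases make this possible.

The idea is to continue folding after the answer $u_0=T(kx)$ has been computed. With $K=q^m$, the network stores increasingly fine descriptions
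$$u_r=T(Ku_{r-1}),\qquad r=1,\dots,R.$$
A decoder then uses each fine value to correct the coarser one before it. The basic correction is
$$\Phi(u,y)=u+\frac{\big|s-\tfrac12+y-T(Ku)\big|-\big|s-\tfrac12\big|}{K},\qquad s=T(Ku+\tfrac12).\tag{8}$$
If $y=T(Ku)$, then $\Phi$ returns $u$ exactly. Away from the turning points of $T(Ku)$, its derivatives at such a pair are $\partial_u\Phi=0$ and $|\partial_y\Phi|=1/K$.

After $R$ corrections, the output responds to first order only to $u_R$, and with gain $K^{-R}$. The expensive parts of the corrections can run in parallel. For large $R$, almost all spare layers are therefore spent reducing sensitivity.

**Theorem 6.** *Let $q\ge2$ and $R,m\ge1$ be integers, and let $\ell=\lceil\log_qk\rceil$. If $n\ge3Rq$ and $L\ge\ell+(R+1)m+R+2$, there is a regular standard network computing $T(kx)$ with*
$$\boxed{\ \rho_c\ \le\ \tfrac12\max_iH_{ii}\ \le\ 2\,q^{(\ell+1-Rm)_+}\ }\ .\tag{9}$$

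For instance, take $q=2$, $R=1$ and $m=\ell+1$. Width six and depth $3\lceil\log_2k\rceil+5$ then give $\rho_c\le2$. Both constructions are analyzed in Appendix C, and Appendix D deduces Theorem 2.

## 6 Discussion

The mild depth dependence of a linear chain does not persist when depth is used to build oscillations. For triangle waves, a standard network that needs more than half of its layers for the target is asymptotically stable only at exponentially large arrival rates. No choice of weights or allocation of feedback avoids this. Below the halfway point, a constant rate is enough.

**Connection to analyses of flat minima.** Sharpness and Hessian trace have been studied in detail for deep linear networks (Mulayoff & Michaeli, 2020; Gatmiry et al., 2023; Marion & Chizat, 2024; Kamber & Parhi, 2026). We borrow from Gatmiry et al. the step of applying the arithmetic–geometric mean inequality across layers and regrouping the factors. Our new ingredient is a bound on each factor that uses nonnegativity and the number of linear pieces available at that layer. Folding and counting pieces are standard (Montúfar et al., 2014; Telgarsky, 2016).

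For ReLU networks with one hidden layer, stability bounds a weighted norm of the second derivative (Mulayoff et al., 2021). Nacson et al. (2023) extended this to several inputs and separated stable networks with one and two hidden layers. Wen et al. (2023) showed that biases change which shallow networks are flattest.

At arbitrary depth, the argument of Ma & Ying (2021) gives $\operatorname{tr}\mathbf H\ge k^2/\|\mathbf W_1\|^2$ in our setting. This bound vanishes as the first layer is scaled up, so it gives no information about $\rho_*$. To our knowledge, Theorem 2 is the first sharp tradeoff between depth, oscillation and curvature that assumes nothing about weight norms. It also applies to ordinary gradient descent, whose linearized dynamics are stable only for step sizes up to $2/\lambda_{\max}(\mathbf H)$.

The sufficient condition in Proposition 1 is the classical one for over-relaxed coordinate descent (Ostrowski, 1954). The necessary condition extends Vastola's circulant formula at zero weight decay. It resembles the trace condition for least-mean-squares learning (Défossez & Bach, 2015).

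**Speculation regarding periodic codes.** The code in Sec. 5 represents one number by periodic responses at several scales. Grid cells do something similar, and their ability to correct errors is well known (Sreenivasan & Fiete, 2011). Our construction suggests another possible benefit of such codes: they can lower the rate at which upstream synapses need feedback. We have no evidence that biological circuits use them for this purpose.

**Limitations and open questions.** Our results concern mean-square stability near exact fits of a population loss. They do not address almost-sure stability, weight decay, parameter pooling or finite training sets. The exponent $\alpha^2$ is proved only for the triangle wave itself, and not for nearby teachers.

We also do not claim that learning finds our stable solutions. Their neighborhoods of stability may be very small, and their weights are very large. Large weights are unavoidable, since Eq. 1 and the Ma–Ying bound give $\|\mathbf W_1\|\ge k/\sqrt{2N\rho_c}$. Finally, Eq. 2 identifies the exponents as the width grows. Their exact values at a fixed width remain open.

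## References

- A. Défossez and F. Bach. Averaged least-mean-squares: Bias-variance trade-offs and optimal sampling distributions. *AISTATS*, 2015.
- L. Dinh, R. Pascanu, S. Bengio, and Y. Bengio. Sharp minima can generalize for deep nets. *ICML*, 2017.
- K. Gatmiry, Z. Li, C.-Y. Chuang, S. Reddi, T. Ma, and S. Jegelka. The inductive bias of flatness regularization for deep matrix factorization. arXiv:2306.13239, 2023.
- A. Kamber and R. Parhi. On the loss landscape geometry of regularized deep matrix factorization: Uniqueness and sharpness. arXiv:2603.27072, 2026.
- C. Ma and L. Ying. On linear stability of SGD and input-smoothness of neural networks. *NeurIPS*, 2021.
- P. Marion and L. Chizat. Deep linear networks for regression are implicitly regularized towards flat minima. *NeurIPS*, 2024.
- G. Montúfar, R. Pascanu, K. Cho, and Y. Bengio. On the number of linear regions of deep neural networks. *NeurIPS*, 2014.
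- R. Mulayoff and T. Michaeli. Unique properties of flat minima in deep networks. *ICML*, 2020.
- R. Mulayoff, T. Michaeli, and D. Soudry. The implicit bias of minima stability: A view from function space. *NeurIPS*, 2021.
- M. S. Nacson, R. Mulayoff, G. Ongie, T. Michaeli, and D. Soudry. The implicit bias of minima stability in multivariate shallow ReLU networks. *ICLR*, 2023.
- A. M. Ostrowski. On the linear iteration procedures for symmetric matrices. *Rend. Mat. Appl.*, 14, 1954.
- S. Sreenivasan and I. Fiete. Grid cells generate an analog error-correcting code for singularly precise neural computation. *Nature Neuroscience*, 14, 2011.
- M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.
- J. J. Vastola. On the stability of learning. arXiv:2610.35856, 2026.
- K. Wen, Z. Li, and T. Ma. Sharpness minimization algorithms do not only minimize sharpness to achieve better generalization. *NeurIPS*, 2023.

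## A Analysis of the feedback budget

This appendix proves Proposition 1. We may assume $\mathbf H\ne0$. Let $\mathbf C:=\mathbb E[\boldsymbol\Delta\boldsymbol\Delta^T]$, and let $g_i:=[\mathbf{HCH}]_{ii}$ be the mean squared gradient at synapse $i$. Averaging the effect of each possible arrival gives
$$\dot{\mathbf C}=-\mathbf{HC}-\mathbf{CH}+\operatorname{diag}\Big(\frac{g_i+\sigma_{\rm obs}^2}{\rho_i}\Big).\tag{10}$$

**Sufficiency.** The quantity $V:=\operatorname{tr}(\mathbf{HC})=\mathbb E[\boldsymbol\Delta^T\mathbf H\boldsymbol\Delta]$ satisfies
$$\dot V=-\sum_i\Big(2-\frac{H_{ii}}{\rho_i}\Big)g_i+\sigma_{\rm obs}^2\sum_i\frac{H_{ii}}{\rho_i}.$$
Also $\sum_ig_i=\operatorname{tr}(\mathbf H^2\mathbf C)\ge\mu_+V$, where $\mu_+$ is the smallest positive eigenvalue of $\mathbf H$. If every $\rho_i>H_{ii}/2$, then $\dot V\le-cV+c'$ for some $c>0$. Hence $V$ is bounded.

**Necessity.** Indices with $H_{ii}=0$ have zero rows and columns, so we discard them. Choose $\boldsymbol\Delta(0)$ so that every $g_i(0)>0$. If learning is stable, each $g_i\le\lambda_{\max}(\mathbf H)V$ is bounded. Variation of constants in Eq. 10, after dropping nonnegative terms, gives
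$$g_i(t)\ge\sum_j\int_0^t\big[\mathbf He^{-\mathbf H(t-u)}\big]_{ij}^2\ \frac{g_j(u)}{\rho_j}\,du.\tag{11}$$
For $p>0$, define
$$y_i:=\frac1{\rho_i}\int_0^\infty e^{-pt}g_i(t)\,dt\in(0,\infty),\qquad A_{ij}:=\int_0^\infty e^{-pt}\big[\mathbf He^{-\mathbf Ht}\big]_{ij}^2\,dt.$$
Eq. 11 implies $\rho_iy_i\ge\sum_jA_{ij}y_j$. The matrix $\mathbf A$ is symmetric with nonnegative entries, and $y_i/y_j+y_j/y_i\ge2$. Therefore
$$\sum_i\rho_i\ \ge\ \sum_{i,j}A_{ij}\frac{y_j}{y_i}\ \ge\ \sum_{i,j}A_{ij}\ =\ \sum_{\mu}\frac{\mu^2}{2\mu+p},$$
where $\mu$ runs over the eigenvalues of $\mathbf H$ with multiplicity. Letting $p\downarrow0$ gives $\sum_i\rho_i\ge\frac12\operatorname{tr}\mathbf H$.

**Gradient averaging.** In the accumulator model, $\dot{\boldsymbol\Delta}=\mathbf a$. Each $a_i$ decays at rate $1/\tau$ and jumps by $(-[\mathbf H\boldsymbol\Delta]_i+\xi)/(\tau\rho_i)$ at an arrival. Equivalently,
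$$\tau\,d\mathbf a=-(\mathbf a+\mathbf H\boldsymbol\Delta)\,dt+d\boldsymbol\zeta,$$
where the components of $\boldsymbol\zeta$ are orthogonal martingales with variance rates $(g_i+\sigma_{\rm obs}^2)/\rho_i$.

Eq. 11 then holds with $\mathbf He^{-\mathbf Ht}$ replaced by the symmetric matrix $\psi_t(\mathbf H)$. Here $\psi_t(\mu)$ solves
$$\tau\ddot\psi+\dot\psi+\mu\psi=0,\qquad\psi_0=0,\qquad\dot\psi_0=\mu/\tau.$$
Multiplying by $\dot\psi$ and integrating gives $\int_0^\infty\dot\psi^2=\mu^2/(2\tau)$. Multiplying by $\psi$ gives $\mu\int_0^\infty\psi^2=\tau\int_0^\infty\dot\psi^2$. Thus $\int_0^\infty\psi^2=\mu/2$, and the preceding argument gives the same trace bound. ∎

**Validity of the linearization.** At a regular exact fit $\mathbf w$, the output is smooth in the weights near $\mathbf w$ for all but finitely many $x$. It is also locally Lipschitz in the weights, uniformly in $x$. Dominated convergence shows that the backpropagated gradient of $J$ is $\mathbf H\boldsymbol\Delta+o(\|\boldsymbol\Delta\|)$, and that $J=\frac12\boldsymbol\Delta^T\mathbf H\boldsymbol\Delta+o(\|\boldsymbol\Delta\|^2)$.

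## B More details on the lower bounds

### B.1 Three pointwise inequalities

The statements in this subsection hold for all but finitely many $x$. Let $\mathbf D_j$ be the diagonal matrix indicating the positive entries of $\mathbf z_j$. The backpropagated signals are
$$\delta_L=1,\qquad\boldsymbol\delta_j=\mathbf D_j\mathbf W_{j+1}^T\boldsymbol\delta_{j+1}.$$
For $1\le j\le L-1$, define $P_j:=\|\boldsymbol\delta_j\|\,\|\mathbf h_j\|$, using Euclidean norms.

**Combining layers.** The gradient of $f$ with respect to $\mathbf b_1$ is $\boldsymbol\delta_1$. With respect to $\mathbf W_j$, it is $\boldsymbol\delta_j\mathbf h_{j-1}^T$. The arithmetic–geometric mean inequality gives
$$\|\nabla_{\mathbf w}f\|^2\ \ge\ \|\boldsymbol\delta_1\|^2+\sum_{j=2}^L\|\boldsymbol\delta_j\|^2\|\mathbf h_{j-1}\|^2\ \ge\ L\prod_{j=1}^{L-1}P_j^{2/L}.\tag{12}$$

**Using nonnegativity.** Let $B_j$ consist of $0$, $1$ and all breakpoints of $\mathbf h_1,\dots,\mathbf h_j$ in between. On an interval where the previous layer is affine, each neuron adds at most one breakpoint. So $B_j$ divides $[0,1]$ into at most $(n+1)^j$ intervals. Put $d_j(x):=\operatorname{dist}(x,B_j)$.

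Each coordinate $h$ of $\mathbf h_j$ is affine and nonnegative on $[x-d_j,x+d_j]$. Evaluating it at both endpoints gives $d_j|h'(x)|\le h(x)$. Hence $d_j\|\mathbf h_j'\|\le\|\mathbf h_j\|$.

Since $\mathbf h_j'=\mathbf D_j\mathbf z_j'=\mathbf D_j\mathbf h_j'$, the chain rule gives $f'=\boldsymbol\delta_j^T\mathbf h_j'$. By Cauchy–Schwarz,
$$\boxed{\ P_j(x)\ \ge\ |f'(x)|\,d_j(x)\ }\ .\tag{13}$$

**Using homogeneity.** In a homogeneous network, $\mathbf z_{j+1}=\mathbf W_{j+1}\mathbf h_j$ for $j\ge1$, and $\mathbf h_j=\mathbf D_j\mathbf z_j=\mathbf D_j\mathbf h_j$. Backward induction gives
$$f=\boldsymbol\delta_j^T\mathbf h_j,\qquad\text{so}\qquad P_j(x)\ge|f(x)|.\tag{14}$$

### B.2 Proof of Theorem 3

On an interval of length $a$ between consecutive points of $B_j$, the integral of $\log d_j$ is $a\log(a/2e)$. These lengths sum to one, so their entropy is at most the logarithm of their number. Thus
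$$\mathbb E_x\log d_j\ge-\log(2e)-j\log(n+1).\tag{15}$$
Jensen's inequality and Eq. 12 give
$$\log\operatorname{tr}\mathbf H\ \ge\ \log L+\frac2L\sum_{j=1}^{L-1}\mathbb E_x\log P_j.\tag{16}$$

For (a), we may assume $\kappa>0$. Insert Eqs. 13 and 15 and use $\frac2L\sum_{j<L}j=L-1$. This yields
$$\operatorname{tr}\mathbf H\ge L\,(\kappa/2e)^{2-2/L}\,(n+1)^{-(L-1)}.$$
Eq. 3 follows from $N\le Ln(n+1)$ and Eq. 1.

For (b), we have $|f'|=k$ and $\mathbb E_x\log f=-1\ge-\log(2e)$. Taking the better of Eqs. 13 and 14 in each layer gives
$$\mathbb E_x\log P_j\ge-\log(2e)+(\lambda-j)_+\log(n+1).$$
Counting pieces shows that $\lambda\le L-1$. On $[0,L-1]$, the function $\lambda\mapsto\sum_{j=1}^{L-1}(\lambda-j)_+$ linearly interpolates the convex function $\lambda(\lambda-1)/2$ at the integers, and so lies above it. Eq. 16 now gives
$$\operatorname{tr}\mathbf H\ge L\,(2e)^{-2}\,(n+1)^{\lambda(\lambda-1)/L},$$
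which implies Eq. 4. ∎

### B.3 Proof of Theorem 4

We repeat the argument with a distribution concentrated where $f$ changes. Write $\omega:=n+1$ and $L_0:=\lceil L/2\rceil+1\le L-1$.

**Selecting ramps.** Divide $[0,1]$ into the $k$ intervals on which $T(kx)$ is linear. For such an interval $I$, let $V_I:=\int_I|f'|$.

If $V_I<1/4$, the values of $f$ on $I$ lie in an interval of length $1/4$. The values of $T(kx)$ on $I$ are uniform on $[0,1]$. The conditional mean squared difference is then at least $2\int_0^{3/8}t^2\,dt=9/256$. Since the overall mean squared difference is at most $4/256$, there are at most $4k/9$ such intervals. Discard them.

For each $j\le L_0$, also discard the intervals whose distance from $B_j$ is less than $r_j:=1/(32L\omega^j)$. The set $B_j$ has at most $2\omega^j$ points, and each point removes at most $2r_jk+2$ intervals. The total removed in this step is at most
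$$\sum_{j=1}^{L_0}2\omega^j(2r_jk+2)\le\frac k8+8\omega^{L_0}\le\frac k4.$$
The remaining family $\mathcal G$ therefore has at least $k/4$ members.

**Changing the distribution.** Define a probability density by $\phi:=|f'|/(|\mathcal G|V_I)$ on each $I\in\mathcal G$, and $\phi:=0$ elsewhere. Then $|f'|\ge k\phi/16$. The quantity $\mathcal E:=\mathbb E_\phi\log\phi$ is finite because $\phi$ takes finitely many values. It is nonnegative by Jensen's inequality.

For $j\le L_0$, the choice of $\mathcal G$ gives
$$\mathbb E_\phi\log d_j\ge-\log(32L\omega^j).\tag{17}$$
For $j>L_0$, set $p:=L/(L+1)$. Summing over the lengths $a$ of the intervals cut by $B_j$, and using concavity,
$$\int_0^1d_j^{-p}\,dx=\frac{2^p}{1-p}\sum_aa^{1-p}\le(L+1)(2\omega^j)^p.$$
Jensen's inequality gives $\mathbb E_\phi\log(d_j^{-p}/\phi)\le\log\int_0^1d_j^{-p}$. Since $(L+1)^{1/p}\le4L$, rearranging yields
$$\mathbb E_\phi\log d_j\ge-\Big(1+\frac1L\Big)\mathcal E-\log(32L\omega^j).\tag{18}$$

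**Conclusion.** We have $\operatorname{tr}\mathbf H\ge\mathbb E_\phi[\|\nabla_{\mathbf w}f\|^2/\phi]$. Applying Jensen's inequality and Eqs. 12 and 13,
$$\log\operatorname{tr}\mathbf H\ \ge\ \log L-\mathcal E+\frac2L\sum_{j=1}^{L-1}\Big[\log\frac k{16}+\mathcal E+\mathbb E_\phi\log d_j\Big].$$
After inserting Eqs. 17 and 18, the coefficient of $\mathcal E$ is
$$\frac2L\Big[L_0-\frac{L-1-L_0}{L}\Big]-1\ \ge\ \frac{2(L_0-1)}L-1\ \ge\ 0.$$
We may therefore drop this term. What remains is
$$\operatorname{tr}\mathbf H\ge L\,\big(k/(512L)\big)^{2-2/L}\,\omega^{-(L-1)},$$
which implies Eq. 5. ∎

## C More details on the constructions

### C.1 Rescaling

**Lemma 7.** *Suppose a regular network has all hidden activities in $[0,1]$, and $\|\boldsymbol\delta_j\|_\infty\le\beta_j$ for almost every $x$ and $1\le j\le L$. Suppose also that $G>0$ satisfies*
$$\prod_{j=i}^L\beta_j\le G^{L-i+1}\qquad\text{for }1\le i\le L.\tag{19}$$
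*Then a regular network with the same architecture computes the same function and has $\max_iH_{ii}\le G^2$.*

*Proof.* Set $c_0=1$ and $c_j=\max(1,\,c_{j-1}\beta_j/G)$. Unrolling this recursion gives
$$c_L=\max\Big(1,\ \max_i\prod_{j=i}^L\frac{\beta_j}G\Big)=1.$$
Multiply $\mathbf W_j$ by $c_j/c_{j-1}$ and $\mathbf b_j$ by $c_j$. This multiplies $\mathbf h_j$ by $c_j$, divides $\boldsymbol\delta_j$ by $c_j$, and preserves both $f$ and regularity. Since $c_{j-1}\ge1$, the derivative of $f$ with respect to any weight or bias in layer $j$ now has magnitude at most $\beta_jc_{j-1}/c_j\le G$. ∎

We will use three properties of a fold, all of which follow from Eq. 6:

- Its activities lie in $[0,1]$.
- Its output has slope $\pm q$ with respect to its input.
- If $f$ has derivative $\chi$ with respect to the fold's output, its neurons have backpropagated signals of magnitude at most $2q|\chi|$.

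### C.2 Proof of Proposition 5

Apply $\ell$ folds to $kx/q^\ell$, and relay the result through the remaining hidden layers. To remove the biases after the first layer, add one neuron of constant activity $1$ to each of the layers $1,\dots,\ell-1$. Its outgoing weights supply the thresholds of the next fold and the next constant neuron. The width is at most $q+1=n$. Every preactivation either equals $1$ or has nonzero slope on each linear piece, so the network is regular.

Let $p_j\in[0,1]$ be the output of fold $j$. Then $|\partial f/\partial p_j|=q^{\ell-j}$, so the neurons of this fold have signals of magnitude at most $2q^{\ell+1-j}$. By Eq. 14, the constant neuron in layer $j$ has signal $f-p_j\,\partial f/\partial p_j$. Its magnitude is at most $1+q^{\ell-j}$. The relays have signal $1$.

We may thus take $\beta_j=2q^{(\ell+1-j)_+}$. This sequence is nonincreasing, so Eq. 19 holds when $G$ is its geometric mean, $G=2q^{\ell(\ell+1)/(2L)}$. Lemma 7 and Eq. 1 give Eq. 7. ∎

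### C.3 Proof of Theorem 6

Put $K:=q^m$ and $M:=\ell+Rm$. The network has three stages.

**Encoding (layers $1$ to $M$).** Apply a chain of $M$ folds to $kx/q^\ell$. The output of fold $\ell+rm$ is $u_r$, where $u_0=T(kx)$ and $u_r=T(Ku_{r-1})$. From the next layer onward, a line of relays stores $u_r$. Layer $M$ thus contains relays for $u_0,\dots,u_{R-1}$, together with the fold whose output is $u_R$. This stage has width at most $q+R$.

**Recomputing (the next $m+1$ layers).** For all $r=1,\dots,R$ in parallel, use the relay for $u_{r-1}$ in layer $M$ to compute
$$v_r:=T(Ku_{r-1}),\qquad s_r:=T(Ku_{r-1}+\tfrac12).$$
The first takes $m$ folds followed by a relay. The second takes $m+1$ folds applied to $(Ku_{r-1}+\frac12)/q^{m+1}\in[0,1]$. Meanwhile, relay $u_0,\dots,u_R$. This stage has width at most $2Rq+R+1$.

**Correcting (the next $R$ layers).** Set $\hat u_R:=u_R$. For $r=R,\dots,1$, use one layer to compute
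$$\hat u_{r-1}:=u_{r-1}+\frac{\big|s_r-\frac12+\hat u_r-v_r\big|-\big|s_r-\frac12\big|}{K}.\tag{20}$$
The two absolute values use four separate neurons, through $|t|=(t)_++(-t)_+$. Relays carry $u_0,\dots,u_{r-1}$, as well as the $v_i$ and $s_i$ with $i<r$. This stage has width at most $3R+2$. The output is $\hat u_0$, relayed through any remaining layers.

All three widths are at most $3Rq\le n$. The stages use $M+m+R+1\le L-1$ hidden layers.

**Forward pass.** Since $v_r=u_r$, downward induction in Eq. 20 gives $\hat u_r=u_r$ for every $r$. The network therefore computes $T(kx)$ for every $x$.

Both arguments of the absolute values in Eq. 20 equal $s_r-\frac12$, so all activities lie in $[0,1]$. Every preactivation is a piecewise linear function of $x$ with nonzero slope on each piece. Hence the network is regular.

**Backward pass after layer $M$.** Exclude the finitely many inputs at which some preactivation vanishes. For noninteger $t$, the sign of $T(t+\frac12)-\frac12$ equals $T'(t)$. Thus
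$$\varepsilon_r:=\operatorname{sign}(s_r-\tfrac12)=T'(Ku_{r-1})\in\{-1,1\}.$$
Treating the four inputs of Eq. 20 as independent variables, its differential is
$$d\hat u_{r-1}=du_{r-1}+\frac{\varepsilon_r}{K}\,(d\hat u_r-dv_r).\tag{21}$$
The terms in $ds_r$ cancel. It follows that
$$\Big|\frac{\partial f}{\partial\hat u_r}\Big|=\Big|\frac{\partial f}{\partial v_r}\Big|=K^{-r},\qquad\frac{\partial f}{\partial s_r}=0.$$
After layer $M$, every relay and absolute-value neuron therefore has a signal of magnitude at most $1$. The neurons computing $s_r$ have signal zero. Those computing $v_r$ have signals of magnitude at most $2q^mK^{-r}\le2$. We may take $\beta_j=2$ for all $j>M$.

**Backward pass up to layer $M$.** The relay for $u_{r-1}$ in layer $M$ affects the output by three routes: the first term of Eq. 20, $v_r$ and $s_r$. The last route contributes zero. Since $dv_r=\varepsilon_rK\,du_{r-1}$, the first two cancel in Eq. 21. All relays in the encoding stage therefore have signal zero.

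The encoding chain consequently receives a backward signal only through $u_R$, and $|\partial f/\partial u_R|=K^{-R}=q^{\ell-M}$. The derivative of $f$ with respect to the output of fold $j$ has magnitude $q^{M-j}q^{\ell-M}=q^{\ell-j}$. We may take $\beta_j=2q^{\ell+1-j}$ for all $j\le M$.

**Rescaling.** For $1\le i\le M$,
$$\sum_{j=i}^M(\ell+1-j)=(M-i+1)\Big(\ell+1-\frac{i+M}2\Big)\le(L-i+1)\,\frac{(2\ell+1-M)_+}{2}.$$
Thus Eq. 19 holds for these $i$ with $G=2q^{(2\ell+1-M)_+/2}$. It also holds for $i>M$, because $G\ge2$. Since $2\ell+1-M=\ell+1-Rm$, Lemma 7 and Eq. 1 give Eq. 9. ∎

## D Derivation of the exponents

This appendix proves Theorem 2. Throughout, $\log(2N)=o(L\log n)$ and $\log(n\pm1)/\log n\to1$.

**Homogeneous networks.** In Eq. 4 we have $\lambda/L\to\alpha$, which gives the lower limit $\alpha^2$. In Proposition 5 we have $\ell/L\to\alpha<1$. Its hypothesis therefore eventually holds, and Eq. 7 gives the upper limit $\alpha^2$.

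**Standard networks.** Eq. 3 with $\kappa=k$ gives the lower limit $2\alpha-1$. The output bias contributes $1$ to $\operatorname{tr}\mathbf H$, so Eq. 1 also gives the lower limit $0$.

For the upper limit, fix $R$ and choose
$$q=\Big\lfloor\frac n{3R}\Big\rfloor,\qquad\ell=\lceil\log_qk\rceil,\qquad m=\Big\lfloor\frac{L-\ell-R-2}{R+1}\Big\rfloor.$$
Then $\log q/\log n\to1$, $\ell/L\to\alpha$ and $m/L\to(1-\alpha)/(R+1)>0$. Theorem 6 eventually applies and gives
$$\limsup\frac{\log\rho_*}{L\log n}\le\Big(\alpha-\frac R{R+1}(1-\alpha)\Big)_+ .$$
Letting $R\to\infty$ gives $(2\alpha-1)_+$. If $\alpha<1/2$, the expression in parentheses is negative for some fixed $R$. Then $\ell+1-Rm\le0$ eventually, and Eq. 9 gives $\rho_*\le2$.

**Trace and sharpness.** Each lower bound above is a bound on $\operatorname{tr}\mathbf H/(2N)$, and each upper bound is a bound on $\frac12\max_iH_{ii}$. Since
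$$\frac{\operatorname{tr}\mathbf H}N\le\lambda_{\max}(\mathbf H)\le\operatorname{tr}\mathbf H\le N\max_iH_{ii},$$
the least trace and the least sharpness have the same exponents as $\rho_*$. ∎
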